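# A Tight LP Bound for the Hospitals/Residents Problem with One-Sided Ties and Short Resident Lists

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of finding a largest weakly stable matching when residents rank hospitals strictly and hospitals have arbitrary ties and capacities. Iwama, Miyazaki and Yanagisawa approximated it within 25/17 by using a linear program (LP), and showed that this LP has integrality gap at least $1+1/e$. Lam and Plaxton later attained the ratio $1+1/e\approx1.3679$. We study how much further LP methods can go when each resident lists at most $d\ge2$ hospitals. The known LP gains nothing, since its gap is still $1+1/e$ for $d=2$. We prove that every relaxation that treats the hospitals one at a time has gap at least an explicit constant $\gamma_d<1+1/e$, where $\gamma_2=4-2\sqrt2$, $\gamma_3\approx1.2698$ and $\gamma_6\approx1.3291$. We match this lower bound for every $d$ with a new polynomial-size LP and a $\gamma_d$-approximation algorithm. We also prove APX-hardness for $d=2$ and capacities at most two. With unit capacities, the case $d=2$ is known to be solvable in polynomial time.

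**Keywords** the hospitals/residents problem · one-sided ties · bounded length preference lists · approximation algorithm · linear program relaxation · integrality gap

## 1 Introduction

In the *hospitals/residents problem* [7], each resident ranks some of the hospitals, and each hospital has a capacity and ranks its applicants. A matching is *(weakly) stable* if no resident and hospital would both strictly gain by being matched to each other. A stable matching always exists. When the lists contain ties, however, stable matchings may differ in size, and finding a largest one is NP-hard [19]. We study the case in which only the hospitals have ties, and call it *MAX HR1T*.

Király [14] gave a 3/2-approximation algorithm for one-sided ties. Iwama, Miyazaki and Yanagisawa [13] were the first to go below 3/2 for ties of arbitrary length. They obtained 25/17 by letting an optimal LP solution guide the proposals. The ratio was then reduced to 22/15 [10], 19/13 [4] and 13/9 [3]. Finally Lam and Plaxton [17] reached $1+1/e$, which equals the lower bound on the integrality gap proved in [13]. These results are stated for unit capacities. They extend to MAX HR1T by *cloning*, which replaces a hospital of capacity $q$ by $q$ hospitals of capacity one [11, 13].

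In applications the residents' lists are short. For example, they had length six in the Scottish Foundation Allocation Scheme until 2009 [5]. In the gap instances of [13], on the other hand, the lists on the strict side grow without bound. Moreover, Irving, Manlove and O'Malley [12] solved the problem exactly for unit capacities and lists of length two. One may therefore hope to pass $1+1/e$ when the lists are short. The obstacle is that cloning turns a short list into a long one.

**Our Contributions.** Let *MAX HR1T($d$)* be the restriction in which each resident lists at most $d$ hospitals, where $d\ge2$. Capacities and lengths of ties are not restricted. For $\ell\in[0,1]$, let $s_0(\ell)=0$ and $s_k(\ell)=k(1-\ell^{1/k})$ for $k\ge1$, and define

$$\gamma_d=1+\max_{0\le\ell\le1}\ \frac{\ell\,s_{d-1}(\ell)}{1+s_{d-1}(\ell)-s_{d-2}(\ell)}.$$

We will see that $\gamma_d\le1+(1-1/d)^d<1+1/e$. The first values, rounded to four places, are as follows.

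| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\gamma_d$ | 1.1716 | 1.2698 | 1.3026 | 1.3191 | 1.3291 |

Our lower bound concerns *local* relaxations, which are defined in Sec. 2. Such a relaxation may use every inequality that follows from the capacity and the stability of any one hospital. We construct instances of MAX HR1T($d$) which show that every local relaxation has integrality gap at least $\gamma_d$ (Theorem 2).

This lower bound is tight. We give a local relaxation of polynomial size, and an algorithm that finds a stable matching within a factor $\gamma_d$ of its value (Theorem 1). A new relaxation is needed here, because the LP of [13], applied after cloning, has gap $1+1/e$ already for $d=2$ (Proposition 2). To our knowledge, no constant ratio below $1+1/e$ was known for MAX HR1T($d$) for any $d\ge2$, or for its unit-capacity case for any $d\ge3$.

Finally, we show that MAX HR1T(2) is APX-hard even if all capacities are at most two (Theorem 3). Hence the exact algorithm of [12] has no many-to-one extension unless P=NP. As far as we know, this question had remained open.

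Several ingredients come from earlier work. Breaking ties by numbers taken from an LP solution is the idea of [13]. Changing such numbers gradually, and bounding the LP value by a charging argument, follows Lam and Plaxton [17, 18]. Variables that describe the cutoff of a hospital appear in integer programs such as those of [1, 5]. Our search for overdemanded hospitals is modelled on the auction of Demange, Gale and Sotomayor [6].

**Related Results.** With ties on both sides, the ratio 3/2 is achievable [20]. For one-sided ties and unrestricted lists, ratios below 21/19 are NP-hard to achieve, and so are ratios below 5/4 under the Unique Games Conjecture [8].

Earlier improvements for special cases mostly restrict the ties. For unit capacities and ties of length at most $L$, the ratio $1+(1-1/L)^L$ is achievable for one-sided ties [18], and $(3L-2)/(2L-1)$ for two-sided ties [15]. If the ties are one-sided and occur only at the ends of the lists, the ratio 5/4 is achievable [9]. A bound on $d$ implies none of these restrictions. Integer programs for the many-to-one problem are studied computationally in [5, 16].

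## 2 Preliminaries

An instance $I$ has a set $R$ of residents, a set $H$ of hospitals with integer capacities $q_h\ge1$, and a set $A\subseteq R\times H$ of acceptable pairs. Let $A_r$ and $A_h$ be the sets of acceptable pairs containing $r$ and $h$, respectively. We write $h'\succ_r h$ if $r$ prefers $h'$ to $h$. The list of $h$ consists of $m_h$ nonempty ties, numbered from best to worst. A pair $a=(r,h)$ has *rank* $\mathrm{rk}(a)=t$ if $r$ is in the $t$-th tie of $h$. In displayed lists, ties are enclosed in parentheses.

An *assignment* is a set $M\subseteq A$ in which each resident appears at most once. We write $M(h)$ for the set of residents assigned to $h$, and call $h$ *full* if $|M(h)|=q_h$. An assignment is *stable at $h$* if $|M(h)|\le q_h$ and the following holds for every $a=(r,h)\in A_h$: if $r$ is unassigned or prefers $h$ to his hospital, then $h$ is full and all its pairs in $M$ have rank at most $\mathrm{rk}(a)$. A *stable matching* is an assignment that is stable at every hospital. The largest size of a stable matching is denoted by $opt(I)$.

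Let $Q_h\subseteq\mathbb R^A$ be the convex hull of the incidence vectors of the assignments that are stable at $h$, and let $Q(I)=\bigcap_hQ_h$. A relaxation is *local* if, for every $I$, the projection of its feasible region to $\mathbb R^A$ contains $Q(I)$. Its *integrality gap* on a class of instances is the supremum of the ratio of $\max\sum_ax_a$ to $opt(I)$.

For $x\in\mathbb R^A$ and $a=(r,h)$, define

$$y_a=1-\sum_{h'\succ_rh}x_{r,h'}\qquad\text{and}\qquad p_a=y_a-x_a .$$

Thus $y_a$ is the fraction of $r$ that reaches $h$ in his list, and $p_a$ is the fraction that passes $h$. Our relaxation $LP(I)$ has further variables $c_{h,t}$ for $1\le t\le m_h$, and $z_{a,t}$ for $a\in A_h$ and $\mathrm{rk}(a)\le t\le m_h$.

$$
\begin{aligned}
\text{Maximize:}\quad&\sum_{a\in A}x_a\\
\text{Subject to:}\quad&\sum_{a\in A_r}x_a\le1&&\forall r&&(1)\\
&\sum_{a\in A_h}x_a\le q_h&&\forall h&&(2)\\
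&0\le c_{h,1}\le\dots\le c_{h,m_h}\le1&&\forall h&&(3)\\
&\sum_{a\in A_h,\ \mathrm{rk}(a)\le t}z_{a,t}=q_hc_{h,t}&&\forall h,\ t&&(4)\\
&0\le z_{a,t}\le x_a&&\forall h,\ a\in A_h,\ t\ge\mathrm{rk}(a)&&(5)\\
&z_{a,t}+p_a\le c_{h,t}&&\forall h,\ a\in A_h,\ t\ge\mathrm{rk}(a)&&(6)
\end{aligned}
$$

We denote its optimal value by $lp(I)$.

**Proposition 1** *The relaxation $LP(I)$ is local. In particular, $opt(I)\le lp(I)$.*

*Proof* Let $x$ be the incidence vector of an assignment that is stable at $h$. Set $c_{h,t}=1$ if $h$ is full and all its assigned pairs have rank at most $t$, and $c_{h,t}=0$ otherwise. Set $z_{a,t}=x_ac_{h,t}$. Then (1) holds, and so do (2)–(5) for $h$. Constraint (6) is clear if $p_a=0$. If $p_a=1$, then $z_{a,t}=0$, and stability at $h$ gives $c_{h,t}=1$.

By convexity, every $x\in Q_h$ extends to a solution of the constraints for $h$. Different hospitals share no auxiliary variable, so every $x\in Q(I)$ extends to a solution of $LP(I)$. □

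For unit capacities and strict residents' lists, the LP of [13] consists of $x\ge0$, (1), (2) and

$$y_a\le\sum_{b\in A_h,\ \mathrm{rk}(b)\le\mathrm{rk}(a)}x_b\qquad\forall h,\ a\in A_h.\tag{7}$$

In that case the two LPs allow the same vectors $x$. Indeed, given (7), we may take $z_{a,t}=x_a$ and define $c$ by (4). Conversely, for $t=\mathrm{rk}(a)$, Constraints (4)–(6) give $p_a\le c_{h,t}-z_{a,t}\le\sum_{b\in A_h\setminus\{a\},\,\mathrm{rk}(b)\le t}x_b$, which is (7).

## 3 Approximation Algorithm

Fix an optimal solution $(x,c,z)$ of $LP(I)$. Put $c_{h,0}=0$ and $c_{h,m_h+1}=1$, and let $C$ be the set of all the numbers $c_{h,t}$. The *threshold* of a pair $a\in A_h$ is $c(a)=c_{h,\mathrm{rk}(a)}$.

Each hospital $h$ has a *cutoff* $\tau_h$ and a *level* $\ell_h\in C$, both of which only decrease. We append to every resident's list a dummy hospital $\bot$, which has unlimited capacity and permanent level 0. The algorithm maintains an assignment $M$ and may *delete* pairs of $A$. A resident is *free* if he is assigned neither to a real hospital nor to $\bot$.

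One pair in the list of each resident $r$ is marked as his *frontier*. His *options* are the undeleted pairs at or before the frontier. His level $\ell_r$ is the largest level of a hospital among his options, or 0 if he has none. An option $(r,h)$ is *best* if $\ell_h=\ell_r$. We say that $r$ *can advance* if his frontier $a=(r,h)$ satisfies

$$h\ne\bot,\qquad\mathrm{rk}(a)\ge\tau_h,\qquad\text{and}\qquad\ell_r\le c(a).$$

Consider the directed graph with an arc $r\to h$ for each best option $(r,h)$, and an arc $h\to r$ for each $(r,h)\in M$. For a free resident $r_0$, let $R'$ and $H'$ be the sets of residents and hospitals reachable from $r_0$, so that $r_0\in R'$. To *shift to* $r\in R'$, we take a simple path $r_0,h_1,r_1,\dots,h_k,r_k=r$, reassign $r_{i-1}$ to $h_i$ for each $i$, and make $r$ free. If $r=r_0$, nothing changes.

**Algorithm 1** LEVEL-LP

```
Input:  An instance I of MAX HR1T
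Output: A matching M
 1: Solve LP(I)
 2: Set M := ∅, set τ_h := m_h + 1 and ℓ_h := 1 for each h ∈ H,
    and place each frontier at the top of its list
 3: while there is a free resident r_0 do
 4:    Compute R' and H'
 5:    if some r ∈ R' can advance (take r = r_0 if possible) then
 6:       Shift to r, and move the frontier of r one position down
 7:    else if some r ∈ R' has a best option (r,h) such that
             h = ⊥ or h is not full then
 8:       Shift to r, and add (r,h) to M
 9:    else if some h ∈ H' has ℓ_h = c_{h, τ_h − 1} then
10:       if some (r,h) ∈ M has rank τ_h then
11:          Shift to r, and delete (r,h)
12:       else
13:          Delete all pairs of rank τ_h in A_h, and set τ_h := τ_h − 1
14:    else
15:       Lower ℓ_h to the next smaller element of C, for each h ∈ H'
16: return M without its dummy pairs
```

Intuitively, a low level means that a hospital is in high demand. A resident always takes a least demanded option, whether or not it is his favourite. The frontiers keep the matching stable, and the LP thresholds decide how long a resident competes for his present options before he receives a new one. The algorithm does not use the value of $d$.

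**Lemma 1** *LEVEL-LP is well defined, and the following hold before and after each iteration, for all $h\in H$ and $r\in R$.*

*(i) $\tau_h\ge1$ and $c_{h,\tau_h-1}\le\ell_h\le c_{h,\tau_h}$.*

*(ii) In $A_h$, all pairs of rank greater than $\tau_h$ are deleted, and no pair of rank less than $\tau_h$ is deleted. If a pair of rank $\tau_h$ is deleted, then $\ell_h=c_{h,\tau_h-1}$.*

*(iii) Every pair of $M$ is a best option. Also $|M(h)|\le q_h$, and $h$ is full unless $(\tau_h,\ell_h)=(m_h+1,1)$.*

*(iv) If $a=(r,h)$ is strictly before the frontier of $r$, then $\mathrm{rk}(a)\ge\tau_h$.*

*(v) If $r$ is not free and his frontier $a$ is not the dummy pair, then $c(a)\le\ell_r$.*

*Proof* The claims hold initially. Assume them at the start of an iteration. Suppose that a resident $r$ cannot advance and has frontier $a=(r,h)$ with $h\ne\bot$. Then $c(a)<\ell_r$ or $\mathrm{rk}(a)<\tau_h$. By (i) and (ii), this gives

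$$c(a)<\ell_r,\qquad\text{or}\qquad a\text{ is an option and }c(a)\le c_{h,\tau_h-1}\le\ell_h\le\ell_r.\tag{8}$$

In both cases $r$ has an option and $c(a)\le\ell_r$. A resident whose frontier is the dummy pair also has an option.

A shift uses only best options and preserves every $|M(h)|$. The resident $r_0$ becomes assigned only when he cannot advance, so (8) gives (v) for him. Hence shifts and Line 8 preserve the claims. After their shifts, Lines 6 and 11 change only the options of a free resident, and their conditions guarantee (iv) and (ii), respectively.

At Line 13, the hospital $h$ is full and all its pairs in $M$ have rank less than $\tau_h$. Hence $\tau_h\ge2$. No pair of $M$ is deleted, so every assigned resident keeps his level and still holds a best option. After the step, $\ell_h=c_{h,\tau_h}$. Thus all the claims are preserved.

At Line 15, the set $H'$ is nonempty and consists of full real hospitals. By (iii), all members of $R'\cup H'$ have the same level $\ell$. Since $\ell>c_{h,\tau_h-1}$ for each $h\in H'$, the next smaller element $\ell^-$ of $C$ exists, and (i) and (ii) are preserved.

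The options of a resident $r\in R'$ outside $H'$ have level at most $\ell^-$, so his best options remain best and his level becomes $\ell^-$. Suppose that his frontier $a=(r,h)$ is not the dummy pair. If $c(a)=\ell$, then (8) gives $h\in H'$ and $\ell_h=c_{h,\tau_h-1}$ before the step, which Line 9 has excluded. Hence $c(a)\le\ell^-$. Finally, an assigned resident outside $R'$ is assigned outside $H'$, so he keeps his level and still holds a best option. This proves (iii) and (v), and (iv) is unaffected. □

Line 8 is executed $|R|$ times, each of Lines 6, 11 and 13 at most $|A|$ times, and Line 15 at most $|H||C|$ times. Since $|C|\le|A|+2$, the running time is polynomial.

To see that the output is stable, let $a=(r,h)\in A$, and suppose that $r$ ends at $\bot$ or prefers $h$ to his hospital. Then $a$ is strictly before his frontier, so $\tau_h\le\mathrm{rk}(a)\le m_h$ by (iv). By (ii) and (iii), $h$ is full and all its pairs in $M$ have rank at most $\tau_h\le\mathrm{rk}(a)$.

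## 4 Analysis of the Approximation Ratio

### 4.1 Overview of the Analysis

Let $I$ be an instance of MAX HR1T($d$), and let $M$ be the output. From now on, cutoffs, levels and frontiers have their final values. Define

$$\lambda(\ell)=\frac1{1+s_{d-1}(\ell)-s_{d-2}(\ell)},\qquad\mu(\ell)=\ell\lambda(\ell),\qquad\varphi(\ell)=\mu(\ell)s_{d-1}(\ell),$$

so that $\gamma_d=1+\max\varphi$. For $k\ge1$ we have $s_k(\ell)=\int_\ell^1v^{1/k-1}\,dv$, and the integrand is positive and nondecreasing in $k$. Hence $s_k(\ell)$ is nondecreasing in $k\ge0$, and $s_{d-1}-s_{d-2}$ is nonnegative and nonincreasing in $\ell$. Therefore

$$\lambda\text{ is nondecreasing},\qquad0<\lambda\le1,\qquad\mu(1)=1.\tag{9}$$

In Sec. 4.2 we split each $x_a$ into a part $\pi_a$, charged to the resident, and a part $x_a-\pi_a$, charged to the hospital. We then prove the following two lemmas.

**Lemma 2** *For every hospital $h$, $\ \sum_{a\in A_h}(x_a-\pi_a)\le(1-\mu(\ell_h))\,|M(h)|$.*

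**Lemma 3** *For every resident $r$, $\ \sum_{a\in A_r}\pi_a\le\mu(\ell_r)+\varphi(\ell_r)$.*

By Lemma 1(iii), we have $\ell_r=\ell_h$ for $(r,h)\in M$, and $\ell_r=0$ for a resident who ends at $\bot$. Since $\mu(0)=\varphi(0)=0$, summing the two lemmas gives

$$lp(I)=\sum_{a\in A}x_a\le\sum_{(r,h)\in M}\bigl(1+\varphi(\ell_r)\bigr)\le\gamma_d|M|.$$

Together with Proposition 1, this yields the upper bound.

**Theorem 1** *For every $d\ge2$ and every instance $I$ of MAX HR1T($d$), LEVEL-LP finds in polynomial time a stable matching $M$ with $opt(I)\le lp(I)\le\gamma_d|M|$.*

We record two facts about $\varphi$. The function $\ell s_{d-1}(\ell)$ has derivative $d-1-d\,\ell^{1/(d-1)}$. It therefore increases strictly up to $\ell_0=(1-1/d)^{d-1}$, where it takes its maximum $(1-1/d)^d$. By (9), it follows first that $\gamma_d\le1+(1-1/d)^d$. Second, since $\varphi(1)=0$, every maximizer $\ell^*$ of $\varphi$ satisfies

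$$\ell_0\le\ell^*<1,\qquad\text{and hence}\qquad0<s_{d-1}(\ell^*)\le1-1/d.\tag{10}$$

For $d=2$ we have $\varphi(\ell)=\ell(1-\ell)/(2-\ell)$, which gives $\ell^*=2-\sqrt2$ and $\gamma_2=4-2\sqrt2$.

### 4.2 Proof of Lemma 2

Fix a hospital $h$ and let $X_h=\sum_{a\in A_h}x_a\le q_h$. Extend $z$ by setting $z_{a,t}=0$ for $0\le t<\mathrm{rk}(a)$, and $z_{a,m_h+1}=x_a$. Then (5) and (6) also hold for $t=m_h+1$. Moreover, by (4),

$$\sum_{a\in A_h}z_{a,t}\ge X_hc_{h,t}\qquad\text{for }0\le t\le m_h+1.\tag{11}$$

By Lemma 1(i), there is a smallest $\alpha_h\in[0,1]$ such that $\ell_h=(1-\alpha_h)c_{h,\tau_h-1}+\alpha_hc_{h,\tau_h}$. For $a\in A_h$, define

$$\bar z_a=(1-\alpha_h)z_{a,\tau_h-1}+\alpha_hz_{a,\tau_h}\qquad\text{and}\qquad\pi_a=\lambda(\ell_h)\bar z_a.$$

Note that $0\le\pi_a\le\bar z_a\le x_a$. By (11) we have $\sum_{a\in A_h}\bar z_a\ge X_h\ell_h$, so

$$\sum_{a\in A_h}(x_a-\pi_a)\le(1-\mu(\ell_h))X_h.$$

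If $h$ is full, then $X_h\le|M(h)|$. Otherwise $\ell_h=1$ by Lemma 1(iii), and the right-hand side is zero. □

### 4.3 Properties of the Charges

The next lemma bounds the charge of a single pair in terms of the resident's level.

**Lemma 4** *Let $a=(r,h)\in A$ be at or before the frontier of $r$. Then the following hold.*

*(i) $\pi_a\le\lambda(\ell_r)\bar z_a$.*

*(ii) If $a$ is strictly before the frontier, then $\bar z_ay_a\le\ell_rx_a$.*

*(iii) If $a$ is the frontier, then $\bar z_a+p_a\le\min\{y_a,\ell_r\}$.*

*Proof* Write $\tau=\tau_h$. If $a$ is deleted, then by Lemma 1(ii) either $\mathrm{rk}(a)>\tau$, or $\mathrm{rk}(a)=\tau$ and $\alpha_h=0$. In both cases $\bar z_a=0$. If $a$ is not deleted, then it is an option, so $\ell_h\le\ell_r$. With (9), this proves (i).

For (ii), we may assume that $a$ is not deleted. Then $\mathrm{rk}(a)=\tau$ by Lemma 1(ii) and (iv), so $\bar z_a=\alpha_hz_{a,\tau}$. By (5) and (6),

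$$z_{a,\tau}\,y_a=z_{a,\tau}\,x_a+z_{a,\tau}\,p_a\le x_a(z_{a,\tau}+p_a)\le x_ac_{h,\tau}.$$

Now multiply by $\alpha_h$ and use $\alpha_hc_{h,\tau}\le\ell_h\le\ell_r$.

For (iii), the bound $y_a$ follows from $\bar z_a\le x_a$. If $\mathrm{rk}(a)<\tau$, then $a$ is an option and (6) holds for both $\tau-1$ and $\tau$. Their convex combination gives $\bar z_a+p_a\le\ell_h\le\ell_r$. If $\mathrm{rk}(a)\ge\tau$, then $\bar z_a\le z_{a,\mathrm{rk}(a)}$. Hence $\bar z_a+p_a\le c(a)\le\ell_r$ by (6) and Lemma 1(v). □

The length of the lists enters through the following inequality.

**Lemma 5** *Let $0<\ell\le1$, $k\ge0$, and $1=y_1\ge\dots\ge y_{k+1}\ge0$. Then*

$$\sum_{j=1}^k\frac{\ell\,(y_j-y_{j+1})}{\max\{y_j,\ell\}}+\min\{y_{k+1},\ell\}\le\ell\,(1+s_k(\ell)).$$

*Proof* The case $k=0$ is trivial. Let $y_j^+=\max\{y_j,\ell\}$ and $y_j^-=\min\{y_j,\ell\}$. Since $y_j=y_j^++y_j^--\ell$, the $j$-th term of the sum is at most

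$$\ell\,(1-y_{j+1}^+/y_j^+)+(y_j^--y_{j+1}^-).$$

The second parts add up to $\ell-y_{k+1}^-$. The $k$ ratios $y_{j+1}^+/y_j^+$ have product $y_{k+1}^+\ge\ell$, so by the AM–GM inequality their sum is at least $k\ell^{1/k}$. Thus the first parts add up to at most $\ell s_k(\ell)$. □

### 4.4 Proof of Lemma 3

Let $a_1,\dots,a_n$ be the pairs of $A_r$ in order of preference. We may assume $1\le n\le d$. We abbreviate the subscript $a_j$ to $j$ and put $y_{n+1}=p_n$, so that $x_j=y_j-y_{j+1}$ and $p_j=y_{j+1}$. Let $i\in\{1,\dots,n+1\}$ be the position of the frontier, and let $\ell=\ell_r$. All functions below are evaluated at $\ell$. We must show that $\sum_j\pi_j\le\mu(1+s_{d-1})$.

Suppose first that $\ell=0$. For $j<i$, Lemma 4(ii) and $\bar z_j\le y_j$ give $\bar z_j=0$. If $i\le n$, then Lemma 4(iii) gives $\bar z_i=y_{i+1}=0$, so $x_j=0$ for all $j>i$. Hence every $\pi_j$ is zero.

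Now let $\ell>0$. Lemma 4(ii) and $\bar z_j\le x_j$ give

$$\bar z_j\le\frac{\ell\,(y_j-y_{j+1})}{\max\{y_j,\ell\}}\qquad\text{for }j<i.\tag{12}$$

*Case 1: $i\ge n$.* We have $\bar z_n\le\min\{y_n,\ell\}$, by Lemma 4(iii) if $i=n$ and by (12) if $i=n+1$. By Lemma 4(i), (12) and Lemma 5 with $k=n-1$,

$$\sum_j\pi_j\le\lambda\ell\,(1+s_{n-1})\le\mu(1+s_{d-1}).$$

*Case 2: $i<n$.* Here $i-1\le d-2$. The pairs after the frontier contribute at most $\sum_{j>i}x_j\le y_{i+1}$, and $y_{i+1}\le\ell$ by Lemma 4(iii). Therefore

$$
\begin{aligned}
\sum_j\pi_j&\le\lambda\Bigl(\sum_{j<i}\bar z_j+\min\{y_i,\ell\}-y_{i+1}\Bigr)+y_{i+1}&&\text{(by Lemma 4(i) and (iii))}\\
&\le\lambda\ell\,(1+s_{d-2})+(1-\lambda)\ell&&\text{(by (9), (12) and Lemma 5)}\\
&=\ell+\mu s_{d-2}\\
&=\mu(1+s_{d-1}).&&\text{(because }\ell=\mu(1+s_{d-1}-s_{d-2})\text{)}
\end{aligned}
$$

□

## 5 Integrality Gaps

In Sec. 5.1 we show that the LP of [13] cannot give Theorem 1. In Sec. 5.2 we show that no local relaxation can give a better bound.

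### 5.1 The Cloned Relaxation

Cloning replaces $h$ by $q_h$ hospitals of capacity one, each with the list of $h$. In each resident's list, $h$ is replaced by its clones in a fixed strict order. We observe that a slight variant of the gap instance in [13, Sec. 5.1] is the clone of an instance with lists of length two. The fractional solution below is the one given there.

**Proposition 2** *The LP of [13], applied after cloning, has integrality gap at least $1+1/e$ on MAX HR1T(2).*

*Proof* Consider the following instance, where $1\le i\le k$. The hospital $w$ has capacity $k\ge2$, and each $o_i$ has capacity one.

$$
\begin{array}{llll}
r_i:&w\ \ o_i\qquad\qquad&w:&(r_1\cdots r_k)\ (f_1\cdots f_k)\\
f_i:&w&o_i:&r_i
\end{array}
$$

If $r_i$ were matched to $o_i$, stability would require $w$ to be filled by the $k-1$ other residents $r_j$. Hence $opt=k$.

Let $w_1,\dots,w_k$ be the clones of $w$, and let $\theta=1-1/k$. Set $x_{r_i,w_j}=\theta^{j-1}/k$, $x_{r_i,o_i}=\theta^k$ and $x_{f_j,w_j}=1-\theta^{j-1}$, and set all other variables to zero. Constraints (1) and (2) hold. Both sides of (7) equal $\theta^{j-1}$ for $(r_i,w_j)$, and both equal $\theta^k$ for $(r_i,o_i)$. For $(f_i,w_j)$ the right-hand side is 1. The objective value is $k(1+\theta^k)$, and $\theta^k$ tends to $1/e$. □

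By the upper bound of [17], this gap is exactly $1+1/e$.

### 5.2 Local Relaxations

**Theorem 2** *For every $d\ge2$, every local relaxation has integrality gap at least $\gamma_d$ on MAX HR1T($d$). This holds even for instances with $2d-1$ hospitals, each having at most two ties. In particular, the gaps of $LP(I)$ and of $Q(I)$ on MAX HR1T($d$) are exactly $\gamma_d$.*

The construction has two main groups of residents, $U$ and $V$, which correspond to the two cases in Sec. 4.4. They compete at a single large hospital $w$.

Choose $\ell\in(0,1)$ such that $s_{d-1}(\ell)<1$, the number $\theta=\ell^{1/(d-1)}$ is rational and, if $d\ge3$, the number $\eta=\ell^{1/(d-2)}$ is rational. By (10), such values of $\ell$ come arbitrarily close to a maximizer of $\varphi$. (For $d\ge3$, take $(d-1)(d-2)$-th powers of rationals.) Put $S=s_{d-1}(\ell)$ and $S'=s_{d-2}(\ell)$, so that $0\le S'\le S<1$. Let

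$$|U|=N(1-S')\qquad\text{and}\qquad|V|=NS,$$

where $N>0$ is chosen so that these numbers and all the capacities below are integers. The lists of $u\in U$ and $v\in V$ are

$$u:\ g_1\ \cdots\ g_{d-1}\ \ w\qquad\qquad v:\ g'_1\ \cdots\ g'_{d-2}\ \ w\ \ o.$$

We call the hospitals other than $o$ *inner*. For each inner hospital $h$ there is a set $F_h$ of $q_h$ further residents, called *fillers*, who list only $h$.

| Hospital | Capacity | List |
|---|---|---|
| $g_j\ (1\le j\le d-1)$ | $(1-\theta)\lvert U\rvert$ | $(U)\ (F_{g_j})$ |
| $g'_j\ (1\le j\le d-2)$ | $(1-\eta)\lvert V\rvert$ | $(V)\ (F_{g'_j})$ |
| $w$ | $\lvert U\rvert$ | $(U\cup V)\ (F_w)$ |
| $o$ | $\lvert V\rvert$ | $(V)$ |

Call this instance $I_\ell$. Since $S|U|=(1-S')|V|$, the total capacity of the inner hospitals is

$$S|U|+S'|V|+|U|=|U|+|V|.\tag{13}$$

**Lemma 6** *$opt(I_\ell)\le|U|+|V|$.*

*Proof* By (13), it suffices to show that $o$ is empty in every stable matching. Suppose that some $v\in V$ is matched to $o$. Then every $g'_j$ is filled by members of $V$, and $w$ is filled by members of $U\cup V$. Fewer than $(1-S')|V|=S|U|<|U|$ members of $V$ remain for $w$, so some $u\in U$ is matched to $w$. Then every $g_j$ is filled by members of $U$. Thus all inner hospitals are filled by members of $(U\cup V)\setminus\{v\}$, which contradicts (13). □

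**Lemma 7** *$Q(I_\ell)$ contains a point $x$ with $\sum_ax_a=|U|+|V|+\ell|V|$.*

*Proof* Let $\delta=1$ if $d=2$, and $\delta=0$ otherwise. Define $x$ as follows.

- For $u\in U$: $\ x_{u,g_j}=\theta^{j-1}(1-\theta)$ and $x_{u,w}=\ell$.
- For $v\in V$: $\ x_{v,g'_j}=\eta^{j-1}(1-\eta)$, $\ x_{v,w}=\delta(1-\ell)$ and $x_{v,o}=\ell$.
- For a filler $f$ of the respective hospital: $\ x_{f,g_j}=1-\theta^{j-1}$, $\ x_{f,g'_j}=1-\eta^{j-1}$ and $x_{f,w}=(1-\ell)(1-\delta S)$.

Each member of $U\cup V$ has total value 1. Each inner hospital receives exactly its capacity, and $o$ receives $\ell|V|$. By (13), the objective value is as claimed.

For each hospital $h$, we now give a random assignment that is stable at $h$ and has expectation $x$. A resident who is sent to a set of hospitals picks one of them with probability proportional to $x$. Residents who are not mentioned are assigned independently according to $x$. Recall that only the capacity of $h$ has to be respected.

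*Hospital $g_j$.* With probability $\theta^{j-1}$, fill $g_j$ with a uniformly random subset of $U$, send the rest of $U$ to the hospitals after $g_j$, and leave $F_{g_j}$ unassigned. Otherwise, send all of $U$ to the hospitals before $g_j$, and fill $g_j$ with $F_{g_j}$. Both outcomes are stable at $g_j$. A member of $U$ is before, at and after $g_j$ with probabilities $1-\theta^{j-1}$, $\theta^{j-1}(1-\theta)$ and $\theta^j$, in agreement with $x$.

*Hospital $g'_j$.* Use the same rule with $V$ and $\eta$.

*Hospital $w$.* With probability $\ell$, assign $U$ to $w$ and $V$ to $o$, and leave $F_w$ unassigned. Otherwise, send $U$ to the hospitals $g_j$, and send $V$ to the hospitals $g'_j$ if $d\ge3$ and to $w$ if $d=2$. (For $d=2$ we have $|V|=S|U|<q_w$.) Then give the remaining places of $w$ to a uniformly random subset of $F_w$. In the first outcome, $w$ is filled from its first tie. In the second, $w$ is full and no member of its first tie wants to move to it. The expectation is $x$.

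*Hospital $o$.* Assign everybody independently according to $x$. The capacity of $o$ is never exceeded, and each member of $V$ gets $o$ or a better hospital. □

*Proof of Theorem 2* By Lemmas 6 and 7, the ratio of the value of a local relaxation to $opt(I_\ell)$ is at least

$$1+\frac{\ell|V|}{|U|+|V|}=1+\frac{\ell S}{1+S-S'}=1+\varphi(\ell).$$

Since $\varphi$ is continuous, this comes arbitrarily close to $\gamma_d$. The last statement follows from Proposition 1 and Theorem 1. □

For a small example, take $d=2$, $\ell=1/2$ and $N=2$. The instance has six residents and three hospitals. Its stable matchings have size 3, while $Q(I_\ell)$ contains a point of value 7/2.

## 6 Hardness for Lists of Length Two

**Theorem 3** *MAX HR1T(2) is APX-hard, even if every capacity is at most two, every hospital lists at most four residents, and every tie has length at most two.*

*Proof* We reduce from the maximum independent set problem in cubic graphs, which is APX-hard [2]. Let $G$ be a cubic graph with $n$ vertices and independence number $\alpha(G)$. Number the three edges at each vertex $v$ by 1, 2, 3.

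For each edge we create a hospital of capacity one, and we write $h(v,i)$ for the hospital of the $i$-th edge at $v$. If $h(u,i)=h(v,j)$ with $u\ne v$, the list of this hospital is the single tie $(r_{u,i}\ r_{v,j})$. For each vertex $v$ we create seven residents, two hospitals $g_v$ and $g'_v$ of capacity two, and a hospital $o_v$ of capacity one. Their lists are strict:

$$
\begin{array}{llll}
r_{v,1}:&h(v,1)\ \ g_v\qquad\qquad&g_v:&r_{v,1}\ \ r_{v,2}\ \ r_{v,4}\ \ f_v\\
r_{v,2}:&h(v,2)\ \ g_v&g'_v:&r_{v,3}\ \ r_{v,4}\ \ r_{v,5}\ \ f'_v\\
r_{v,3}:&h(v,3)\ \ g'_v&o_v:&r_{v,5}\\
r_{v,4}:&g_v\ \ g'_v\\
r_{v,5}:&g'_v\ \ o_v\\
f_v:&g_v\\
f'_v:&g'_v
\end{array}
$$

Let $M$ be a stable matching, and let $T(M)=\{v:(r_{v,5},o_v)\in M\}$. Each hospital $h$ other than the $o_v$ is the first choice of at least $q_h$ residents, so it is full. Hence

$$|M|=\tfrac32n+4n+|T(M)|=\tfrac{11}2n+|T(M)|.$$

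If $v\in T(M)$, stability at $g'_v$ forces $M(g'_v)=\{r_{v,3},r_{v,4}\}$. Stability at $g_v$ then forces $M(g_v)=\{r_{v,1},r_{v,2}\}$. So no resident of $v$ is matched to an edge hospital. Since all edge hospitals are full, $T(M)$ is an independent set.

Conversely, let $T$ be an independent set. Break each tie in favour of an endpoint outside $T$, and let $M$ be a stable matching of the resulting strict instance [7]. It is also stable in the original instance. Each edge hospital is matched to its favoured resident, because they are each other's first choices. For $v\in T$, stability now forces, in this order, $M(g_v)=\{r_{v,1},r_{v,2}\}$, $M(g'_v)=\{r_{v,3},r_{v,4}\}$ and $(r_{v,5},o_v)\in M$. Thus $T\subseteq T(M)$.

It follows that $opt=\frac{11}2n+\alpha(G)$, which is at most $23\alpha(G)$ because $\alpha(G)\ge n/4$. Also $\alpha(G)-|T(M)|=opt-|M|$ for every stable matching $M$. Hence the construction is an L-reduction. □

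## 7 Concluding Remarks

We have shown that $\gamma_d$ is the smallest integrality gap of a local relaxation of MAX HR1T($d$), and that this ratio is achieved in polynomial time. Two questions remain.

First, Theorem 2 is a limit on relaxations and not an inapproximability result, and the hardness factor behind Theorem 3 is far below $\gamma_2$. Constraints that couple several hospitals might lead to better ratios.

Second, our gap instances use capacities greater than one. For unit capacities and lists of length at most $d$ on the strict side, the instance of [13] and Theorem 1 place the gap of the LP of [13] between $1+(1-\frac1{d-1})^{d-1}$ and $\gamma_d$. This interval is about $[1.25,\,1.2698]$ for $d=3$ and $[1.3277,\,1.3291]$ for $d=6$. We do not know the exact value for any $d\ge3$.

## References

1. K. C. Ágoston, P. Biró, and I. McBride, "Integer programming methods for special college admissions problems," *Journal of Combinatorial Optimization*, Vol. 32, 2016.
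2. P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoretical Computer Science*, Vol. 237, pp. 123–134, 2000.
3. F. Bauckholt, K. Pashkovich, and L. Sanità, "On the approximability of the stable marriage problem with one-sided ties," arXiv:1805.05391, 2018.
4. B. C. Dean and R. Jalasutram, "Factor revealing LPs and stable matching with ties and incomplete lists," In *Proc. MATCH-UP*, 2015.
5. M. Delorme, S. García, J. Gondzio, J. Kalcsics, D. F. Manlove, and W. Pettersson, "Mathematical models for stable matching problems with ties and incomplete lists," arXiv:1810.02711, 2018.
6. G. Demange, D. Gale, and M. Sotomayor, "Multi-item auctions," *Journal of Political Economy*, Vol. 94, pp. 863–872, 1986.
7. D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, Vol. 69, pp. 9–15, 1962.
8. M. M. Halldórsson, K. Iwama, S. Miyazaki, and H. Yanagisawa, "Improved approximation results for the stable marriage problem," *ACM Transactions on Algorithms*, Vol. 3(3), Article No. 30, 2007.
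9. C.-C. Huang, K. Iwama, S. Miyazaki, and H. Yanagisawa, "A tight approximation bound for the stable marriage problem with restricted ties," In *Proc. APPROX/RANDOM*, LIPIcs 40, pp. 361–380, 2015.
10. C.-C. Huang and T. Kavitha, "Improved approximation algorithms for two variants of the stable marriage problem with ties," *Mathematical Programming*, Vol. 154, 2015.
11. R. W. Irving and D. F. Manlove, "Approximation algorithms for hard variants of the stable marriage and hospitals/residents problems," *Journal of Combinatorial Optimization*, Vol. 16(3), pp. 279–292, 2008.
12. R. W. Irving, D. F. Manlove, and G. O'Malley, "Stable marriage with ties and bounded length preference lists," *Journal of Discrete Algorithms*, Vol. 7(2), pp. 213–219, 2009.
13. K. Iwama, S. Miyazaki, and H. Yanagisawa, "A 25/17-approximation algorithm for the stable marriage problem with one-sided ties," *Algorithmica*, Vol. 68, 2014.
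14. Z. Király, "Better and simpler approximation algorithms for the stable marriage problem," *Algorithmica*, Vol. 60(1), pp. 3–20, 2011.
15. J. Koenemann, K. Pashkovich, and N. Tofigzade, "Approximating stable matchings with ties of bounded size," arXiv:2005.05228, 2020.
16. A. Kwanashie and D. F. Manlove, "An integer programming approach to the hospital/residents problem with ties," arXiv:1308.4064, 2013.
17. C.-K. Lam and C. G. Plaxton, "A (1+1/e)-approximation algorithm for maximum stable matching with one-sided ties and incomplete lists," In *Proc. SODA*, 2019.
18. C.-K. Lam and C. G. Plaxton, "Maximum stable matching with one-sided ties of bounded length," *Theory of Computing Systems*, Vol. 66, 2022.
19. D. F. Manlove, R. W. Irving, K. Iwama, S. Miyazaki, and Y. Morita, "Hard variants of stable marriage," *Theoretical Computer Science*, Vol. 276, pp. 261–279, 2002.
20. E. J. McDermid, "A 3/2-approximation algorithm for general stable marriage," In *Proc. ICALP*, LNCS 5555, pp. 689–700, 2009.
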